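# On the Worst-Case Consensus Time of Signed Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanelli, Arditti, Como, and Fagnani showed that, in a signed network game with binary actions, best response dynamics lead a cohesive and indecomposable core of coordinating players to consensus. We determine how long this can take on directed weighted networks with an external field, when all players revise at the same rate. Suppose that the core has $n$ players, that at most $k\ge1$ players lie outside it, and that nobody is ever indifferent. Then the worst-case expected time is $(\Theta(\min\{k,n/\ln n\}))^n$, and it is exponential already for $k=1$. The lower bound is attained by anti-coordinating outsiders whose influence on the core is arbitrarily weak. Suppose instead that there are no outsiders, but that up to $k$ players can be indifferent and break ties at random, with $1\le k\le n/\ln n$. Then the worst case is $(\Theta(k))^{n/2}$. The lower bounds come from explicit networks. The dependence on $k$ in the upper bounds comes from a large deviation estimate valid for every monotone Boolean dynamics.

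## I. Introduction

Convergence of learning in a network game is usually proved by exhibiting a path of best responses from every action profile to an equilibrium. Players who revise in random order will eventually follow such a path. Whether the equilibrium is a useful prediction depends on how long they take to find one.

Vanelli, Arditti, Como, and Fagnani [1] use this method on directed networks with both positive and negative links. They single out a core $\mathcal R$ of players who coordinate with each other, possibly after a relabeling of actions. They assume that the core is cohesive, in a sense going back to Morris [2], and indecomposable, in the sense of [3]. Then, whatever the remaining players $\mathcal S$ are playing, at most $n=|\mathcal R|$ best responses bring the core to a permanent consensus. Under further conditions on $\mathcal S$, this yields a globally stable set of Nash equilibria [1, Theorem 2]. No rate is given, and waiting for the path to occur verbatim gives a bound of order $n^n$.

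In this paper we determine how far this result can be made quantitative. The answer depends on the number $k\ge1$ of players who disturb the core, and it does not improve when their influence is made small. Table I summarizes the bounds, which hold for all large $n$, with absolute constants $c,C>0$ and

$$\kappa=\min\{k,\ n/\ln n\}.$$

**Table I.** Worst-case expected consensus time of a cohesive and indecomposable core of $n$ players with unit revision rates.

| Disturbance | Lower bound | Upper bound | Results |
|---|---|---|---|
| At most $k$ outsiders, no ties | $(1+c\kappa)^n$ | $(C\kappa)^n$ | Theorems 2 and 3 |
| No outsiders, random tie-breaking by at most $k\le n$ players | $(1+c\kappa)^{n/2}$ | $(Ck)^{n/2}$ | Theorems 1 and 3 |

In the first row, the base of the exponential is determined up to a constant factor for every $k$. It grows linearly in $k$ and saturates at $n/\ln n$. In the second row the bounds match in the same sense for $k\le n/\ln n$. Thus feedback from strategic outsiders produces twice the exponent that random tie-breaking does.

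Our examples contain a long chain of players that must be converted one at a time, and that decays whenever an alarm is off. At every profile where the players other than the chain are at rest, the alarm drives the chain to the side that completes a consensus. This gives indecomposability. Along the dynamics, however, a number of small oscillators proportional to $\kappa$ keep interrupting the alarm. For the upper bounds, we show that with probability $e^{-O(n)}$ the disturbing players stay silent until only $O(k)$ core players wish to move. From there, every step towards consensus has only $O(k)$ competitors.

The closest earlier results are the almost sure convergence theorems of [1] and [3], the latter for time-varying external fields. Convergence in networks of only coordinating or only anti-coordinating players is studied in [4]. In monotone Boolean networks, some fixed point is always reachable in $n$ updates [5], a prescribed one may require $2^{n/2}$ updates [6], and a single schedule of length $O(n^3)$ always reaches one [7]. These three results concern chosen schedules rather than random ones. Mossel [8] obtains consensus times for monotone rules applied to fresh random samples from a fully mixed population. That random best responses can be exponentially slow despite the existence of short paths is known for matching markets [9]. We are not aware of published lower bounds on the consensus time under the hypotheses of [1].

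Section II describes the model. Section III collects the tools. Section IV contains the constructions and the matching upper bounds, and Section V lists what remains open.

**Notational conventions.** Vectors are ordered entrywise, $\mathbf 1$ is the all-one vector, and $x_{\mathcal A}$ is the restriction of $x$ to $\mathcal A$. The words monotone and increasing are meant in the weak sense.

## II. Model

### A. Signed network games with an indecomposable core

A *signed network game* (SNG) has a finite player set $\mathcal V$, a real weight matrix $W$ with zero diagonal, and an external field $h\in\mathbb R^{\mathcal V}$. Player $i$ has a link to $j$ if $W_{ij}\neq0$. At a profile $x\in\{\pm1\}^{\mathcal V}$, her utility is $x_i\phi_i(x)$, where

$$\phi_i(x)=h_i+\sum_jW_{ij}x_j .$$

She is *dissatisfied* at $x$ if $x_i\phi_i(x)<0$. She is *decisive* if $\phi_i$ never vanishes.

Fix a partition $\mathcal V=\mathcal R\cup\mathcal S$ into a *core* of $n\ge2$ players and a set of *outsiders*. Let $w_i^{\mathcal A}=\sum_{j\in\mathcal A}|W_{ij}|$. For $i\in\mathcal R$ and $y\in\{\pm1\}^{\mathcal R}$, put

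$$\phi_i^\pm(y)=h_i+\sum_{j\in\mathcal R}W_{ij}y_j\pm w_i^{\mathcal S},$$

so that $\phi_i^-(x_{\mathcal R})\le\phi_i(x)\le\phi_i^+(x_{\mathcal R})$. We say that $i$ is *pushed up* at $y$ if $y_i=-1$ and $\phi_i^-(y)>0$. She is *pushed down* if $y_i=+1$ and $\phi^+_i(y)<0$. A pushed player is dissatisfied whatever the outsiders play.

**Definition 1.** The SNG is *admissible* if

1. the core is unsigned: $W_{ij}\ge0$ for all $i,j\in\mathcal R$;
2. the core is cohesive: $w_i^{\mathcal R}-|h_i|>w_i^{\mathcal S}$ for all $i\in\mathcal R$;
3. the core is indecomposable: at every $y\ne\pm\mathbf 1$ some player is pushed.

These are exactly the assumptions on $\mathcal R$ in [1, Proposition 5]. The structurally balanced cores of [1, Theorem 2] reduce to this case by a gauge transformation, so our bounds apply to them as well. Admissibility is preserved when $(x,h)$ is replaced by $(-x,-h)$. We refer to this as *sign symmetry*.

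### B. Best response dynamics and consensus time

Every player has an independent Poisson clock of rate 1. When it ticks, she plays the sign of $\phi_i$, or a uniformly random action if $\phi_i=0$. Let $X(t)$ be the resulting profile. The *consensus time* is

$$\tau=\inf\{t\ge0:\ X_{\mathcal R}(t)=\pm\mathbf 1\}.$$

Observed at the ticks, this process is the dynamics of [1, Remark 1] with uniform selection, and the expected number of ticks until consensus is $|\mathcal V|\,\mathbb E\tau$.

In an admissible game, cohesiveness makes consensus permanent. By indecomposability, the core is at consensus in every Nash equilibrium. Hence lower bounds on $\tau$ also bound the time to reach an equilibrium. Our upper bounds concern $\tau$ only, and not the time that the outsiders may need afterwards.

We describe our examples using *gates*. Player $i$ computes the AND of a set $\mathcal J$ if she has a link of weight 1 to each member of $\mathcal J$, no other links, and $h_i=1-|\mathcal J|$. She computes the OR if instead $h_i=|\mathcal J|-1$. When $|\mathcal J|=1$, she *copies* its member. Reversing the signs of the weights and of the field of an AND gives a NAND. Gates are decisive, and their best response is the named Boolean function, with $+1$ read as true. AND and OR gates within the core satisfy the cohesiveness inequality.

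## III. Preliminary results

### A. Monotone paths to consensus

The first lemma is essentially [3, Theorem 4], see also [1, Lemma 3]. Since we need the path to be monotone, Appendix A gives a proof.

**Lemma 1.** *Consider an admissible SNG and a core profile $y$. Either successive switches of players who are pushed up lead from $y$ to $\mathbf 1$, or successive switches of players who are pushed down lead from $y$ to $-\mathbf 1$.*

To follow such a path, it suffices to keep silent those players who could undo it.

**Lemma 2.** *Consider an admissible SNG, a profile $x$, and a set $\mathcal H\subseteq\mathcal V$. Let $i_1,\dots,i_l$ be an ordering of the core players with $x_i=-1$. Let $x^s$ be obtained from $x$ by switching $i_1,\dots,i_s$, and put*

$$\mathcal Y_s=\{y\in\{\pm1\}^{\mathcal V}:\ y_{\mathcal R}\ge x^s_{\mathcal R},\ y_{\mathcal H\cap\mathcal S}=x_{\mathcal H\cap\mathcal S}\}.$$

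*Assume that, for all $1\le s\le l$ and $y\in\mathcal Y_{s-1}$,*

$$\phi_{i_s}(y)\ge0,\qquad \phi_i(y)>0\ \text{ for all } i\in\mathcal R\setminus\mathcal H\text{ with }x_i^{s-1}=+1. \tag{1}$$

*Then, from every initial profile in $\mathcal Y_0$, there is a stopping time $\rho$ with $\mathbb E\rho\le l$ and $\mathbb P(\tau\le\rho)\ge(2|\mathcal H|+2)^{-l}$.*

*Proof.* Run $l$ rounds, where round $s$ ends at the next tick of a clock in $\mathcal H\cup\{i_s\}$. Each round has mean length at most 1. Let $\rho$ be the end of the last round.

If round $s$ starts in $\mathcal Y_{s-1}$, then by (1) the profile stays there until the final tick of the round. That tick belongs to $i_s$ with probability at least $1/(|\mathcal H|+1)$, and she then plays $+1$ with probability at least $1/2$. In this case the round ends in $\mathcal Y_s$. The core is at consensus in $\mathcal Y_l$. ∎

### B. A large deviation estimate for monotone dynamics

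Let $f:\{\pm1\}^{\mathcal I}\to\{\pm1\}^{\mathcal I}$ be monotone, with $|\mathcal I|\le n$. Let $Z(t)$ be the Markov chain in which every coordinate with $f_i(x)\ne x_i$ flips at rate 1, and let $N(x)$ be the number of such coordinates.

**Proposition 1.** *For every initial state and every $T>0$,*

$$\mathbb P\big(N(Z(T))\le4n/T\big)\ge\tfrac14e^{-4n}.$$

The starting point is that moving up and then down ends higher than moving down and then up. This is a one-step version of the description of extremal reachable equilibria in [3, Proposition 2]. We combine it with two standard devices, semigroup interpolation [10] and the entropy inequality [11].

*Proof.* **Step 1: a commutation inequality.** Let $U_ix$ and $D_ix$ be obtained from $x$ by replacing $x_i$ with $\max\{x_i,f_i(x)\}$ and $\min\{x_i,f_i(x)\}$, respectively. These maps are monotone, and $D_jx\le x\le U_ix$. We claim that

$$D_jU_ix\ge U_iD_jx\qquad\text{for all } i,j,x. \tag{2}$$

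For $i\neq j$, the $i$-th entries of the two sides are $\max\{x_i,f_i(x)\}$ and $\max\{x_i,f_i(D_jx)\}$. Their $j$-th entries are $\min\{x_j,f_j(U_ix)\}$ and $\min\{x_j,f_j(x)\}$. So (2) follows from monotonicity of $f$. For $i=j$, the $i$-th entry is at least $f_i(x)$ on the left and at most $f_i(x)$ on the right.

Define operators on real functions $g$ by

$$Ag(x)=\sum_i\big(g(U_ix)-g(x)\big),\qquad Bg(x)=\sum_i\big(g(D_ix)-g(x)\big),$$

and let $\Gamma=A-B$. The generator of $Z$ is $A+B$. For increasing $g$, (2) gives

$$(AB-BA)g(x)=\sum_{i,j}\big(g(D_jU_ix)-g(U_iD_jx)\big)\ge0. \tag{3}$$

**Step 2: tilting the rates.** For $\theta\in[0,1]$, let $\mathbb P^\theta$ be the law on $[0,T]$ of the chain with the same initial state and generator

$$G^\theta_t=A+B+\theta(t/T)\,\Gamma .$$

Upward flips now have rate $1+\theta t/T$, and downward flips have rate $1-\theta t/T$. Let $P^\theta_{s,t}$ be the transition operators. They preserve increasing functions, because the chain can be realized by applying the monotone maps $U_i,D_i$ at Poisson times that do not depend on the state.

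We have $\Gamma G_u^\theta-G_u^\theta\Gamma=2(AB-BA)$. For increasing $g$ and $s\le u\le t$, it follows from (3) that

$$\frac{d}{du}P^\theta_{s,u}\Gamma P^\theta_{u,t}g=-2P^\theta_{s,u}(AB-BA)P^\theta_{u,t}g\le0 .$$

Hence $\Gamma P^\theta_{s,t}g\ge P^\theta_{s,t}\Gamma g$.

Let $g(x)$ be the number of entries of $x$ equal to $+1$, so that $\Gamma g=N$. Duhamel's formula gives

$$\partial_\theta P^\theta_{0,t}g=\int_0^t\frac sT\,P^\theta_{0,s}\Gamma P^\theta_{s,t}g\,ds\ \ge\ \frac{t^2}{2T}\,P^\theta_{0,t}N .$$

Integrate over $\theta$ and use $0\le g\le n$. For the mixture $\mathbb M=\int_0^1\mathbb P^\theta d\theta$, we obtain

$$\mathbb E_{\mathbb M}N(Z(t))\le 2nT/t^2,\qquad 0<t\le T. \tag{4}$$

By Markov's inequality, the event $\mathcal F=\{N(Z(T))\le4n/T\}$ has $\mathbb M(\mathcal F)\ge1/2$.

**Step 3: the cost of the tilt.** Changing the rate of a possible jump from 1 to $r$ costs relative entropy $r\ln r-r+1\le(r-1)^2$ per unit time. By convexity of relative entropy and (4),

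$$\mathrm{KL}(\mathbb M\,\|\,\mathbb P)\le\int_0^1\mathrm{KL}(\mathbb P^\theta\|\,\mathbb P)\,d\theta\le\int_0^T\frac{t^2}{T^2}\,\mathbb E_{\mathbb M}N(Z(t))\,dt\le2n .$$

The entropy inequality $\mathbb M(\mathcal F)\ln(1/\mathbb P(\mathcal F))\le \mathrm{KL}(\mathbb M\|\mathbb P)+\ln2$ now gives the claim. ∎

### C. Counters driven by independent cells

A *cell* is a pair $(Q,v)$, where $Q$ is the generator of a Markov chain on a finite set $\mathcal C$, and $v:\mathcal C\to\mathbb R$ has negative mean under every stationary distribution of $Q$. Both constructions rely on the next lemma, which is proved in Appendix B.

**Lemma 3.** *For every cell there are $\gamma\in(0,1]$ and an integer $\ell\geq1$ with the following property. Let $m\ge1$ and $L\ge m+\ell$. Consider a finite continuous-time Markov chain, and functions $Y_1,\dots,Y_m\in\mathcal C$ and $\alpha\in\{0,\dots,L\}$ of its state. The chain starts with $\alpha=0$ in a set $\Omega$ on which $\alpha<L$, and first leaves $\Omega$ at time $\sigma$. Assume that, at every state of $\Omega$:*

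1. *each transition changes at most one of $Y_1,\dots,Y_m,\alpha$, and each $Y_j$ jumps at the rates given by $Q$;*
2. *$\alpha$ moves by steps of $\pm1$ and increases at rate at most 1;*
3. *if $\sum_jv(Y_j)<0$, then $\alpha$ cannot increase and decreases at rate $\alpha$.*

*Then, for all $t\ge0$,*

$$\mathbb P\big(\sigma\le t,\ \alpha(\sigma)=L\big)\le t\,2^m(1+\gamma m)^{m+\ell-L}.$$

We use it together with two elementary facts. First, if $\mathbb P(\sigma\le t)\le pt$ for all $t$, then $\mathbb E\sigma\ge1/(2p)$.

Second, fix $\gamma\in(0,1]$. There is $c>0$ such that, for all large $n$,

$$2^{-m-2}(1+\gamma m)^{\nu-r}\ge(1+c\kappa)^{\nu} \tag{5}$$

whenever $m$ is an integer with $\kappa/4\le m\le\kappa$, $0\le r\le8n/\ln n$, and $\nu\in\{n/2,n\}$. Indeed, $(1+\gamma m)^r\le n^r\le e^{16\nu}$ and $2^{m+2}\le2^\nu$, so the left side is at least $(a\kappa)^\nu$ with $a=\gamma/(8e^{16})$. Since $m,r=o(n)$, it is also at least $b^\nu$ with $b=\sqrt{1+\gamma}$. Finally, $\max\{a\kappa,b\}\ge1+(1-1/b)a\kappa$.

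## IV. Main results

In the constructions, the name of a player also denotes her action.

### A. A lower bound for random tie-breaking

**Theorem 1.** *There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $k\ge1$. Some admissible SNG with $n$ core players, no outsiders, and at most $k$ players who are not decisive has an initial profile from which*

$$\mathbb E\tau\ge(1+c\kappa)^{n/2}.$$

*Proof.* **The network.** Let $m$ be the largest odd integer not exceeding $\kappa$, so that $m\ge\kappa/3$. Let $L=\lfloor(n-4m)/2\rfloor$ and $L'=n-4m-L$. There are two chains $a_1,\dots,a_L$ and $b_1,\dots,b_{L'}$, and four players $p_j,d_j,q_j,q_j'$ for each $j=1,\dots,m$. Player $d_j$ copies $p_j$, and

$$q_j=\mathrm{AND}(p_j,d_j),\qquad q'_j=\mathrm{OR}(p_j,d_j).$$

The remaining weights and fields are given by

$$\phi_{p_j}=a_L+b_{L'},\qquad \phi_{a_i}=\sum_jq_j+m\sum_{s<i}(a_s-1),\qquad \phi_{b_i}=\sum_jq'_j+m\sum_{s<i}(b_s+1).$$

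The last two expressions are odd integers, so only the players $p_j$ can be indifferent. The best response of $a_i$ is $+1$ exactly when $\sum_jq_j>0$ and $a_s=+1$ for all $s<i$. The best response of $b_i$ is $-1$ exactly when $\sum_jq'_j<0$ and $b_s=-1$ for all $s<i$.

**Admissibility.** All weights are nonnegative. The quantity $w_i^{\mathcal R}-|h_i|$ equals $m$ for the chain players, 2 for the players $p_j$, and 1 for the gates.

Consider a profile at which nobody is pushed. Then $q_j=q_j'=d_j=p_j$ for all $j$. If $\sum_jp_j>0$, all the $b_i$ play $+1$, and by induction so do all the $a_i$. Then every $p_j$ plays $+1$, and the profile is $\mathbf 1$. Similarly, if $\sum_jp_j<0$, the profile is $-\mathbf 1$.

**The dynamics.** Start with all $a_i=-1$ and all $b_i=+1$. Let $\sigma$ be the exit time from $\Omega=\{a_L=-1,\ b_{L'}=+1\}$, so that $\tau\ge\sigma$. On $\Omega$, each $p_j$ is indifferent and flips at rate $1/2$. Hence each $Y_j=(p_j,d_j,q_j,q'_j)$ evolves according to one fixed generator $Q$.

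Under any stationary distribution of $Q$, the mean of $p$ is zero, and the mean of $q$ equals that of $\min\{p,d\}$. A state with $(p,d)=(+1,-1)$ is reachable from every state, so this event has positive stationary probability. Therefore $q$ has negative mean, and $(Q,q)$ is a cell. Reversing all signs and exchanging $q$ with $q'$ shows that $(Q,-q')$ is a cell with the same constants $\gamma,\ell$.

Let $\alpha$ be the number of $a_i$ playing $+1$. Only the first $a_i$ playing $-1$ can switch up. If $\sum_jq_j<0$, all the $a_i$ have best response $-1$. So Lemma 3 applies to $\alpha$, and likewise to the number $\beta$ of $b_i$ playing $-1$. The process can leave $\Omega$ only with $\alpha=L$ or $\beta=L'$. Therefore

$$\mathbb P(\sigma\le t)\le t\,2^{m+1}(1+\gamma m)^{m+\ell-L}.$$

Since $L-m-\ell\ge n/2-(3m+\ell+1)$, the claim follows from (5). ∎

### B. A lower bound for players outside the core

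The previous network needs two chains, one guarding each consensus, and this halves the exponent. Outsiders can do better. They can make one consensus unreachable, so that a single chain uses almost the whole core. They do so by passing the action $+1$ between two core players, releasing one only after the other holds it. The idea is borrowed from handshakes in speed-independent circuits [12].

**Theorem 2.** *There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $k\ge1$, and $\varepsilon\in(0,1)$, there is an admissible SNG with $n$ core players and at most $k$ outsiders in which:*

1. *all players are decisive;*
2. *the links of core players are positive, and those of outsiders are negative;*
3. *$w_i^{\mathcal S}\le\varepsilon w_i^{\mathcal R}$ for all $i\in\mathcal R$;*
4. *the subnetwork on $\mathcal S$ is undirected and structurally balanced;*
5. *from some initial profile, $\mathbb E\tau\ge(1+c\kappa)^n$.*

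*Proof.* We first assume that $k\ge2$.

**The network.** Let $m=\lfloor\kappa/2\rfloor\ge\kappa/4$ and $L=n-6m$. The core consists of a chain $a_1,\dots,a_L$ and of six players $p_j,p_j',d_j,d_j',o_j,q_j$ for each $j=1,\dots,m$. For each $j$ there are also two outsiders $z_j,z'_j$. Player $d_j$ copies $p_j$, player $d_j'$ copies $p_j'$, and

$$o_j=\mathrm{OR}(p_j,p_j'),\qquad q_j=\mathrm{OR}(d_j,d_j'),$$

$$a_i=\mathrm{AND}(q_1,\dots,q_m,a_1,\dots,a_{i-1}),$$

$$z_j=\mathrm{NAND}(z_j',p_j',d_j),\qquad z_j'=\mathrm{NAND}(z_j,p_j,d_j').$$

Finally,

$$\phi_{p_j}=\sum_{s=1}^mo_s+a_L-(m-1)+\varepsilon z_j, \tag{6}$$

and $\phi_{p_j'}$ is the same with $z_j'$ in place of $z_j$.

The right side of (6) is an integer plus $\pm\varepsilon$, so all players are decisive. Items 2 and 3 are immediate. The subnetwork on $\mathcal S$ is a matching with symmetric weights $-1$, which gives item 4.

**Admissibility.** For $p_j$ and $p_j'$ we have $w_i^{\mathcal R}-|h_i|=2>\varepsilon$. The other core players are AND or OR gates within the core. So the core is unsigned and cohesive.

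Consider a core profile at which nobody is pushed. Every gate of the core plays its output, so $q_j=o_j$ for all $j$. There are two cases.

- If all $o_j=+1$, then all $a_i=+1$. Each $p_j$ and $p_j'$ has $\phi^-=2-\varepsilon>0$, so she plays $+1$. The profile is $\mathbf 1$.
- If some $o_j=-1$, then all $a_i=-1$. Each $p_j$ and $p_j'$ has $\phi^+\le-2+\varepsilon<0$, so she plays $-1$. The profile is $-\mathbf 1$.

**The cells.** As long as $a_L=-1$ and all $o_s=+1$, equation (6) says that $p_j$ copies $z_j$ and $p_j'$ copies $z_j'$. Each tuple

$$Y_j=(z_j,p_j,d_j,z_j',p_j',d_j',q_j)$$

then evolves according to one fixed generator $Q$, which does not depend on $m$, $n$, or $\varepsilon$. Drop the index $j$, and let $\mathcal C$ be the set of states in which

$$z=p=+1\qquad\text{or}\qquad z'=p'=+1. \tag{7}$$

This set is closed under $Q$. Indeed, if $z=p=+1$, then $p$ cannot switch, and $z$ can switch only when $z'=p'=+1$. The other case is symmetric.

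Next we show that a state with $q=-1$ is reachable from every state in $\mathcal C$. By symmetry, assume that $z=p=+1$, and proceed as follows.

- If $d'=+1$, activate $z',p',d'$ in this order. All three play $-1$. So we may assume that $d'=-1$.
- Activate $z',p',d$ in this order. All three play $+1$.
- Activate $z,p,d$ in this order. All three play $-1$.
- Now $d=d'=-1$. Activate $q$, who plays $-1$.

Every stationary distribution on $\mathcal C$ therefore gives positive probability to $q=-1$. Hence $(Q,q-1)$, on the state space $\mathcal C$, is a cell.

**The dynamics.** Start with all $a_i=-1$ and all other players at $+1$. Let $\Omega$ be the set of profiles with $a_L=-1$, all $o_j=+1$, and all $Y_j\in\mathcal C$. Its exit time $\sigma$ satisfies $\sigma\le\tau$.

Let $\alpha$ be the number of $a_i$ playing $+1$. By (7), no $o_j$ can switch while the process is in $\Omega$. So the process can leave $\Omega$ only through a switch of $a_L$, at which point $\alpha=L$.

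At most one $a_i$ can switch up at any profile. If $\sum_j(q_j-1)<0$, all the $a_i$ have best response $-1$. Lemma 3 applies and gives

$$\mathbb P(\tau\le t)\le t\,2^m(1+\gamma m)^{7m+\ell-n}. \tag{8}$$

Item 5 follows from (5).

**One outsider.** For $k=1$, take the network of Theorem 1 with $m=1$. Add an outsider $z$ with $\phi_z=-p_1$, and add $\varepsilon z$ to $\phi_{p_1}$. Items 1–4 hold. Admissibility follows as before, since $\varepsilon<2$.

On $\Omega$, player $p_1$ copies $z$, so the pair $(p_1,z)$ moves around its four states at rate 1. Include $z$ in the cell. The stationary mean of $p_1$ is again zero, and $(p_1,d_1)=(+1,-1)$ is again reachable from every state. The proof of Theorem 1 gives $\mathbb E\tau\ge(1+c)^{n/2}$, which is item 5 with a smaller constant. ∎

By item 4, these games satisfy the assumptions of [1, Corollaries 3 and 4], and thus have a globally stable set of Nash equilibria. Inequality (8) shows that the delay is typical and is not caused by rare trajectories.

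**Remark 1.** If the core players ignored their utilities and chose random actions at every tick, they would hit a consensus in expected time $O(2^n)$. By Theorem 2, a fixed number of outsiders can make best response exponentially slower than this blind search.

### C. Matching upper bounds

Outsiders and ties can be treated together.

**Definition 2.** A set $\mathcal K\subseteq\mathcal V$ is a *shield* if every player in $\mathcal R\setminus\mathcal K$ is decisive and has links only to $\mathcal R\cup\mathcal K$.

For example, the outsiders and the core players who are not decisive together form a shield.

**Theorem 3.** *Consider an admissible SNG with $n$ core players and a shield of size at most $k$, where $k\ge1$. From every initial profile:*

1. *$\mathbb E\tau\le n^2\,(2n/\ln n)^n$;*
2. *$\mathbb E\tau\le8n\,e^{5n}(12k)^n$;*
3. *if $\mathcal S=\emptyset$, then $\mathbb E\tau\le8n\,e^{5n}(12k)^{n/2}$.*

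*Proof.* Suppose that from every profile there is a stopping time $\rho$ with $\mathbb E\rho\le b$ and $\mathbb P(\tau\le\rho)\ge p$. Restarting after each failure gives

$$\mathbb E\tau\le b\sum_{j\ge0}(1-p)^j=b/p. \tag{9}$$

We construct such an attempt in each case.

**Part 1.** Let $x$ be a profile whose core is not at consensus. By Lemma 1 and sign symmetry, we may assume that the core players with $x_i=-1$ can be pushed up one after another. Let $\mathcal H$ be the set of the other core players. A player who is pushed up at some core profile has $\phi_i>0$ at all higher ones, whatever the outsiders play. So (1) holds.

Put $M=|\mathcal H|+1\le n$. The attempt of Lemma 2 has mean length at most $n$ and succeeds with probability at least $(2M)^{-(n+1-M)}$. By (9), it suffices to show that

$$M^{n-M}\le(n/\ln n)^n .$$

This is clear if $M\le n/\ln n$. Otherwise $M\ge\sqrt n$, so $M^{n-M}\le M^ne^{-M(\ln n)/2}$. The maximum of the last expression over $M>0$ is $(2n/(e\ln n))^n$.

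**Part 2.** Let $\mathcal K$ be the shield. The attempt begins by waiting for a time $T=n/k$. With probability at least $e^{-n}$, no clock in $\mathcal K$ ticks. Given this event, the players in $\mathcal R\setminus\mathcal K$ follow a monotone dynamics of the kind considered in Proposition 1. Hence, with probability at least $e^{-5n}/4$, at most $4k$ of them are dissatisfied at $x=X(T)$. If more are dissatisfied, the attempt ends.

Otherwise, let $\mathcal H$ consist of $\mathcal K$ and these dissatisfied players. Then $2|\mathcal H|+2\le12k$. By Lemma 1 and sign symmetry, assume that the core players with $x_i=-1$ can be pushed up one after another. As in Part 1, they satisfy the inequalities in (1).

Now take $i\in\mathcal R\setminus\mathcal H$ with $x_i=+1$. She is decisive and not dissatisfied, so $\phi_i(x)>0$. Moreover, $\phi_i$ is increasing in the actions of the core and depends on no outsider beyond $\mathcal H\cap\mathcal S$. Thus $\phi_i>0$ on $\mathcal Y_0$, and (1) holds.

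Continue with the attempt of Lemma 2. In total, the mean length is at most $2n$, and the success probability is at least $\frac14e^{-5n}(12k)^{-n}$. The claim follows from (9).

**Part 3.** Begin as in Part 2, obtaining $x$ and $\mathcal H$. It suffices to continue with an attempt of mean length at most $n$ that succeeds with probability at least $(12k)^{-n/2}$.

Consider two procedures started at $x$. The first switches players from $-1$ to $+1$, one at a time, as long as some such player has $\phi_i\ge0$. The second switches players from $+1$ to $-1$, as long as some such player has $\phi_i\le0$.

Suppose that the first ends at $\mathbf 1$ and the second at $-\mathbf 1$. By sign symmetry, assume that at most $n/2$ players play $-1$ in $x$, and order them as in the first procedure. Players outside $\mathcal H$ are decisive. Those playing $+1$ in $x$ have $\phi_i(x)>0$, and the others have $\phi_i>0$ when they are switched. Since every $\phi_i$ is increasing, (1) holds. Lemma 2 applies with $l\le n/2$.

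Otherwise, by sign symmetry, the second procedure ends at some $x'\le x$ with $x'\ne-\mathbf 1$. At $x'$, every player playing $+1$ has $\phi_i>0$. This property is preserved when a player who is pushed up switches, and it implies that nobody is pushed down. By indecomposability, such upward switches lead from $x'$ to $\mathbf 1$. Apply Lemma 2 to $x'$ with the empty set in place of $\mathcal H$. Since $x\ge x'$, it gives success probability at least $2^{-n}\ge(12k)^{-n/2}$. ∎

Let $T_{\rm out}(n,k)$ be the supremum of $\mathbb E\tau$ over all initial profiles and all admissible SNGs with $n$ core players, at most $k$ outsiders, and only decisive players. Let $T_{\rm tie}(n,k)$ be the corresponding supremum for games with no outsiders and at most $k$ players who are not decisive. Theorems 1–3 give the following.

**Corollary 1.** *There are $c,C>0$ such that, for all large $n$ and all $k\ge1$,*

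$$(1+c\kappa)^n\le T_{\rm out}(n,k)\le(C\kappa)^n,$$

$$(1+c\kappa)^{n/2}\le T_{\rm tie}(n,k)\le(C\min\{k,n\})^{n/2}.$$

*In particular, the worst case over all admissible SNGs with $n$ core players is $(\Theta(n/\ln n))^n$. Over those with no outsiders it is $n^{(1/2+o(1))n}$.*

**Remark 2.** Theorem 3 is also useful when $\mathcal S$ is large. If all core players are decisive, the shields are the vertex covers of the links from $\mathcal R$ to $\mathcal S$. By Kőnig's theorem, one may then take for $k$ the largest number of pairwise node-disjoint links from the core to the outsiders, provided there is at least one.

## V. Concluding remarks

Cohesiveness and indecomposability guarantee a short path to consensus, but they give very little control on the time needed to find it. Under these hypotheses alone, the immediate bound $n^n$ can be lowered to $(\Theta(n/\ln n))^n$ and no further. Without ties, limiting the number of outsiders to $k\le n/\ln n$ lowers the base to order $k$, while weakening their influence does not change its order.

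Two questions are not settled here. For random tie-breaking by more than $n/\ln n$ players, our bounds differ by a factor of up to $(O(\ln n))^{n/2}$. Also, our constructions use directed links within the core, and we do not know whether undirected cores can be equally slow.

## Appendix A. Proof of Lemma 1

Starting from $y$, switch players who are pushed up for as long as possible, and call the result $\overline y$. Define $\underline y$ in the same way with players who are pushed down. Suppose that $\overline y\ne\mathbf 1$ and $\underline y\ne-\mathbf 1$.

Starting from $\overline y$, switch players who are pushed down for as long as possible, and call the result $y^*$. Nobody is pushed down at $y^*$. Nobody is pushed up either. Indeed, a player with $\overline y_i=-1$ has $\phi_i^-(y^*)\le\phi_i^-(\overline y)\le0$, and a player who was switched down has $\phi_i^-(y^*)\le\phi^+_i(y^*)<0$.

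The descent from $\overline y$ stays above $\underline y$, because a player with $\underline y_i=+1$ has $\phi_i^+\ge0$ at $\underline y$ and hence at every higher profile. Thus $\underline y\le y^*\le\overline y$, so $y^*\ne\pm\mathbf 1$. This contradicts indecomposability. ∎

## Appendix B. Proof of Lemma 3

We build a Lyapunov function in the usual way, from an approximate solution of the Poisson equation. At every state, the average

$$\bar v_T=\frac1T\int_0^Te^{tQ}v\,dt$$

converges as $T\to\infty$ to the mean of $v$ under some stationary distribution. So there are $T,\delta>0$ with $\bar v_T\le-2\delta$ on $\mathcal C$. Let

$$\psi=\int_0^T(1-t/T)\,e^{tQ}v\,dt .$$

Integration by parts gives $Q\psi=\bar v_T-v\le-v-2\delta$. After adding a constant, we may assume that $\psi\ge0$.

Put $\omega=1+\eta\psi$. Then $Q\omega/\omega=\eta Q\psi+O(\eta^2)$. Fix $\eta>0$ so small that $\gamma=\eta\delta\le1$ and

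$$1\le\omega\le2,\qquad Q\omega/\omega\le\min\{1,\ -\eta v-\gamma\}.$$

Let $\ell=\lceil1/\gamma\rceil+1$, $\lambda=1+\gamma m$, and $\alpha_0=m+\ell-1$. Define

$$F=\lambda^{\alpha}\prod_{j=1}^m\omega(Y_j),$$

and let $G$ be the generator of the whole chain. Consider a state in $\Omega$ with $\alpha>\alpha_0$. If $\sum_jv(Y_j)\ge0$, then

$$GF/F\le(\lambda-1)-\gamma m=0 .$$

If $\sum_jv(Y_j)<0$, then, since $\alpha\ge m+1/\gamma$,

$$GF/F\le m-\alpha(1-1/\lambda)=m-\frac{\alpha\gamma m}{1+\gamma m}\le0 .$$

An *excursion* starts when $\alpha$ jumps from $\alpha_0$ to $\alpha_0+1$ from a state of $\Omega$. It ends when $\alpha$ returns to $\alpha_0$ or at time $\sigma$, whichever comes first. During an excursion, $F$ is a nonnegative supermartingale. It starts at a value at most $2^m\lambda^{m+\ell}$, and $F\ge\lambda^L$ when $\alpha=L$. By optional stopping, given the past, an excursion ends with $\alpha=L$ with probability at most $2^m\lambda^{m+\ell-L}$.

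Since $\alpha$ increases at rate at most 1, the expected number of excursions that start by time $t$ is at most $t$. The event in the statement requires one of them to end with $\alpha=L$. The strong Markov property and a union bound complete the proof. ∎
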